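\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{note}{Note}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Synchronisation Of The Unadjusted Langevin Algorithm\\ For Discontinuous Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether two runs of the unadjusted Langevin algorithm (ULA) with the same noise converge to one another when the potential is strongly convex but its gradient is discontinuous. Existing estimates only bring them within a power of the stepsize. We prove that, for all small stepsizes, they converge almost surely and exponentially fast, assuming only that the gradient grows linearly. If the gradient is piecewise Lipschitz, the convergence holds in every $L^p$ with constants independent of the stepsize. In general, however, the waiting time can grow arbitrarily fast as the stepsize decreases. Finally, for Bayesian median regression with $k\geq d^{C}$ observations in dimension $d$, we show that the two runs stay apart for a time $k^{cd}$, however small the stepsize, although the underlying diffusion contracts at rate at least one.
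\end{abstract}

\section{Introduction}
Let $U:\R^d\to\R$ be $\mu$-strongly convex and let $\beta>0$. The density proportional to $e^{-\beta U}$ is invariant for the Langevin diffusion
\begin{equation}\label{sde}
dY_t=-\nabla U(Y_t)dt+\sqrt{2/\beta}\,dW_t .
\end{equation}
Two solutions with the same Brownian motion satisfy $|Y_t-Y'_t|\leq e^{-\mu t}|Y_0-Y_0'|$, whether or not $\nabla U$ is continuous. We study the corresponding property of the Euler discretisation of \eqref{sde}, the Unadjusted Langevin Algorithm. Given a stepsize $\gamma>0$ and iid standard Gaussians $(z_n)_{n\geq1}$, set
\begin{equation}\label{ula}
x_{n+1}=T(x_n)+\sigma z_{n+1},\qquad x'_{n+1}=T(x'_n)+\sigma z_{n+1},\qquad T(x):=x-\gamma\nabla U(x),\quad \sigma:=\sqrt{2\gamma/\beta},
\end{equation}
and $e_n:=x_n'-x_n$. We say that ULA \emph{synchronises} if $e_n\to0$. If $\nabla U$ is Lipschitz and $\gamma$ is small, this holds because $T$ is a contraction. That observation underlies the Wasserstein theory of ULA \cite{DM}. Synchronisation is also what one needs in order to use common random numbers for convergence diagnostics \cite{Jo} or unbiased estimation \cite{GR}.

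If $\nabla U$ jumps across a hypersurface, $T$ is not even continuous. Two arbitrarily close points on opposite sides are thrown a distance of order $\gamma$ apart. Johnston and Sabanis \cite{JS} bounded the pathwise error of ULA in this setting, uniformly in time. Together with the contraction of \eqref{sde}, their results give
\begin{equation}\label{floor}
(E|e_n|^p)^{1/p}\leq e^{-\mu\gamma n}|e_0|+c\gamma^{a},
\end{equation}
with $a=1/2$ for piecewise Lipschitz gradients and $a=1/4$ for gradients of linear growth. The stability estimates for subgradient steps in \cite{BFGT}, applied to Langevin algorithms in \cite{BFG}, also carry an additive term. Much is now known about the \emph{law} of $x_n$ for non-smooth potentials \cite{DMM,Le,JLMS,LMS}, including geometric ergodicity \cite{FH}, but this does not decide whether $e_n\to0$. We know of no work which asks whether the last term in \eqref{floor} can be removed.

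Synchronisation is a classical topic for random dynamical systems. It is known for Lipschitz maps which contract on average \cite{DF}, and for continuous systems which are locally stable and can bring any two points close together \cite{FGS,Ne}. Scalar diffusions with discontinuous drift, whose flows are still continuous, are treated in \cite{APR}. These results do not cover the discontinuous maps in \eqref{ula}. In the physics literature, discontinuous maps with negative Lyapunov exponents have been observed to produce irregular transients which are exponentially long in the size of the system. This is called \emph{stable chaos} \cite{PT}.

We show in Theorem \ref{t1} that ULA does synchronise, with no regularity assumption on $\nabla U$. The proof follows the outline of \cite{FGS,Ne}, but obtains local stability from a maximal function estimate, of the kind used for rough vector fields in \cite{CDL}. We then ask how long synchronisation takes. The two hypotheses of \cite{JS}, which in \eqref{floor} differ only by an exponent, now lead to very different answers. For piecewise Lipschitz gradients, Theorem \ref{t2} gives exponential decay uniformly in the stepsize. Under linear growth alone, Theorem \ref{t3} shows that no function of the stepsize bounds the waiting time. Finally, Theorem \ref{t4} proves that stable chaos occurs when ULA is applied to a standard log-concave posterior.

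\subsection{Assumptions}
Throughout, $U$ is convex and $\nabla U$ is a Borel selection of its subdifferential, so it is defined everywhere and equals the gradient almost everywhere. We keep the labels of \cite{JS}. Our form of \textbf{A1} is implied by the one used there.

\medskip\noindent\textbf{A1. (Piecewise Continuity)} \emph{There are $L>0$ and a finite union $\Sigma$ of boundaries of bounded $C^3$ domains such that $\nabla U$ is $L$-Lipschitz on each line segment disjoint from $\Sigma$.}

\medskip\noindent\textbf{B1. (Growth)} \emph{For some $m,L>0$ and all $x$, one has $|\nabla U(x)|\leq m+L|x|$.}

\medskip\noindent\textbf{A2. (Strong Monotonicity)} \emph{For some $\mu>0$ and all $x,y$, one has $\langle\nabla U(x)-\nabla U(y),x-y\rangle\geq\mu|x-y|^2$.}

\medskip
The hypersurfaces in \textbf{A1} may intersect in any way. As $\nabla U$ is bounded on a ball containing $\Sigma$, cutting a segment where it enters and leaves this ball shows that \textbf{A1} implies
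\begin{equation}\label{jump}
|\nabla U(x)-\nabla U(y)|\leq L|x-y|+c\,1_{\{\dist(x,\Sigma)\leq|x-y|\}} .
\end{equation}
In particular it implies \textbf{B1} with the same $L$.

\subsection{Set-Up}
Put $\gamma_0:=\mu/(2L^2)$. We always take $\gamma\leq\gamma_0$, so that $\gamma\mu\leq\gamma L\leq1/2$. Let $\F_n$ be generated by $x_0,x_0',z_1,\dots,z_n$. We shall use repeatedly that
\[
e_{n}=T(x_{n-1}+e_{n-1})-T(x_{n-1})
\]
is $\F_{n-1}$-measurable, whereas $x_n$ is a non-degenerate Gaussian given $\F_{n-1}$. The continuous interpolation of $(x_n)$ is
\[
X_t=x_0-\int_0^tb_s\,ds+\sqrt{2/\beta}\,W_t,\qquad b_s:=\nabla U(X_{\kappa_\gamma(s)}),\quad\kappa_\gamma(s):=\gamma\lfloor s/\gamma\rfloor,
\]
and $p_t$ denotes the density of $\sqrt{2/\beta}\,W_t$. Since discontinuities act at scale $\gamma$, we define the \emph{synchronisation time} using a smaller scale:
\[
\tau_\gamma:=\gamma\sup\{n\geq0:\ |e_n|>\gamma^2\},\qquad\sup\emptyset:=0 .
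\]
It is measured in the time units of \eqref{sde}. The analogous time for the diffusion is at most $\mu^{-1}\log^+(|e_0|/\gamma^2)$.

\subsection{Main Theorems}
\begin{thm}\label{t1}
Let \textbf{B1} and \textbf{A2} hold, and let $\beta>0$ and $\mu'\in(0,\mu)$. Then there exists $\gamma_1>0$ such that for every $\gamma\in(0,\gamma_1)$ and all $x_0,x_0'\in\R^d$,
\[
\limsup_{n\to\infty}\frac1{\gamma n}\log|e_n|\leq-\mu'\qquad\text{almost surely}.
\]
\end{thm}

\begin{thm}\label{t2}
Let \textbf{A1} and \textbf{A2} hold, and let $\beta>0$ and $p\geq1$. Then there exists $c>0$ such that for every $\gamma\in(0,\gamma_0]$, all $x_0,x_0'\in\R^d$ and all $n\geq0$,
\[
E|e_n|^p\leq c\,(|e_0|+\gamma^{1/2})^p\,e^{-\gamma n/c},\qquad E\tau_\gamma\leq c\log(2+|e_0|+\gamma^{-1}).
\]
\end{thm}

\begin{thm}\label{t3}
Let $d=\beta=1$ and let $x_0,x_0'$ be independent standard Gaussians. Let $\mathcal U$ be the class of $C^1$ potentials satisfying \textbf{B1} and \textbf{A2} with $\mu=L=1$ and $m=10$.
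\begin{enumerate}[label=(\roman*)]
\item For every sufficiently small $\gamma$ there exists $U\in\mathcal U$ for which $\tau_\gamma=\infty$ almost surely.
\item For every $F:(0,1)\to(0,\infty)$ there exist $U\in\mathcal U$ and $\gamma_j\to0$ such that $P(\tau_{\gamma_j}>F(\gamma_j))\to1$.
\end{enumerate}
\end{thm}

Our last result concerns the regression version of the example with Gaussian prior and Laplace likelihood in \cite[Section 5.1]{JS}. Fix $\theta_*\in\R^d$ with $|\theta_*|\leq d$. Let $y_i=\langle a_i,\theta_*\rangle+\varepsilon_i$ for $i=1,\dots,k$, where the $a_i$ are uniform on the unit sphere, the $\varepsilon_i$ have density $\frac12e^{-|t|}$, and all are independent. Under a standard Gaussian prior the posterior corresponds to $\beta=1$ and
\begin{equation}\label{lad}
U(\theta)=\frac12|\theta|^2+\sum_{i=1}^k|\langle a_i,\theta\rangle-y_i| .
\end{equation}
We define $\nabla U$ using $\sign(0)=0$. Then \textbf{B1} and \textbf{A2} hold with $\mu=L=1$.

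\begin{thm}\label{t4}
For the potential \eqref{lad}, ULA synchronises almost surely for every $\gamma\leq1/2$. However, for each $\alpha\in(0,1/2]$ there exist $c_\alpha,d_\alpha>0$ such that, if $d\geq d_\alpha$ and $k\geq d^{100/\alpha}$, the following holds with probability at least $1-1/k$ over the data. For every $\gamma\leq k^{-1-\alpha}$ and all initial points with $|x_0-\theta_*|\leq d^2/\sqrt k$ and $|e_0|\geq1/k$,
\[
P\big(|e_n|>\gamma k^{-\alpha/50}\ \text{ for all }n\leq k^{c_\alpha d}/\gamma\big)\geq1-k^{-c_\alpha d}.
\]
On this event $\tau_\gamma\geq k^{c_\alpha d}-1$.
\end{thm}

\begin{rem}
It is suggested in \cite[Remark 3]{JS} that noise is essential for discontinuous gradients. For Theorems \ref{t1} and \ref{t2} this is so. If $U(x)=x^2/2+|x|$, then $T$ exchanges the points $\pm\gamma/(2-\gamma)$, and two noiseless runs started there never approach each other.
\end{rem}

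\begin{rem}
By Theorem \ref{t3}(i), the threshold $\gamma_1$ cannot be chosen in terms of $d,\beta,\mu,\mu',m,L$ alone. For the potential in Theorem \ref{t3}(ii), $\tau_\gamma$ is finite for all small $\gamma$, by Theorem \ref{t1}.
\end{rem}

\begin{rem}
For \eqref{lad} the Jacobian of $T$ equals $(1-\gamma)I$ almost everywhere, so the linearised algorithm contracts at every step. Yet with polynomially many observations the synchronisation time is at least $e^{cd\log d}$. The range of stepsizes falls short of the natural scale $d/k$, the inverse curvature of the expected potential, only by the factor $dk^{\alpha}$. We have not optimised the constants, and we do not prove a matching upper bound.
\end{rem}

\section{Preliminary Bounds}
\begin{note}
The letter $c$ denotes positive constants whose value may vary. They never depend on $\gamma$, on time or on the initial points.
\end{note}

\begin{note}\label{gauss}
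Let $d=1$, let $z$ be a standard Gaussian and let $f$ be convex with at most quadratic growth. By Taylor's formula,
\[
Ef(y+\sigma z)-f(y)=\int\psi(w-y)f''(dw),\qquad\text{where}\quad\psi(v):=E(\sigma z-|v|)^+\leq\sigma^2p_\gamma(v).
\]
\end{note}

In this section \textbf{B1} and \textbf{A2} are in force, and constants depend on $U$ only through $\mu,m,L$. The first lemma is standard; compare \cite{FH}.

\begin{lemma}\label{erg}
The chain $(x_n)$ has a unique invariant law $\pi^\gamma$, each of whose moments is bounded uniformly in $\gamma\leq\gamma_0$. From every initial point, $\sup_nE|x_n|^2<\infty$ and the strong law of large numbers holds for $\pi^\gamma$-integrable functions.
\end{lemma}
\begin{proof}
Since $\langle\nabla U(x),x\rangle\geq\mu|x|^2-m|x|$ and $2\gamma L^2\leq\mu$, one has $|T(x)|^2\leq(1-\gamma\mu/2)|x|^2+c\gamma$. For $q\in\mathbb N$ one also has $E|y+\sigma z_1|^{2q}\leq|y|^{2q}+c\gamma(1+|y|^{2q-2})$. Convexity and Young's inequality then give
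\[
E|T(x)+\sigma z_1|^{2q}\leq(1-\gamma\mu/4)|x|^{2q}+c\gamma .
\]
The transition density is bounded below on bounded sets. Hence the chain is positive Harris recurrent, and the claims follow from \cite[Theorems 11.3.4, 14.3.7 and 17.1.7]{MT}.
\end{proof}

The next proof uses Duhamel's formula, as is done for bounded drifts in \cite{BJ}.

\begin{lemma}\label{dens}
For every $N\geq0$ there exists $c>0$ such that the density $q_\gamma$ of $\pi^\gamma$ satisfies $q_\gamma(y)\leq c(1+|y|)^{-N}$ for all $\gamma\leq\gamma_0$ and $y\in\R^d$.
\end{lemma}
\begin{proof}
As a convolution with $p_\gamma$, the density $q_\gamma$ is continuous and $M:=\sup q_\gamma$ is finite. Let $X_0\sim\pi^\gamma$. Then the law of $X_s$ is $\gamma$-periodic in $s$, and all moments of $X_s$ and $b_s$ are bounded. Since $p_s(v+w)\leq cp_{2s}(v)$ for $|w|\leq\sqrt s$, the density of $X_s$ for $s\in(0,\gamma]$ satisfies
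\[
Ep_s(y-X_0+sb_0)\leq cEp_{2s}(y-X_0)+cs^{-d/2}P(|b_0|>s^{-1/2})\leq c(1+M).
\]
Fix a grid time $t\in[1,1+\gamma_0]$. Apply It\^o's formula to $(p_{t-s}*f)(X_s)$ for non-negative $f\in C_c^\infty$, and use $|\nabla p_r|\leq cr^{-1/2}p_{2r}$. This gives, for almost every $y$,
\[
q_\gamma(y)\leq Ep_t(y-X_0)+c\int_0^t(t-s)^{-1/2}E\big[p_{2(t-s)}(y-X_s)|b_s|\big]ds .
\]
For $r\leq2t$ one has $p_r(y-x)\leq cr^{-d/2}\big((1+|x|)/(1+|y|)\big)^{2dN}$. So the first term is at most $c(1+|y|)^{-N}$, and by H\"older's inequality
\begin{align*}
E\big[p_r(y-X_s)|b_s|\big]&\leq\big(Ep_r(y-X_s)\big)^{1-\frac1{2d}}\big(E[p_r(y-X_s)|b_s|^{2d}]\big)^{\frac1{2d}}\\
&\leq c(1+M)^{1-\frac1{2d}}r^{-1/4}(1+|y|)^{-N}.
\end{align*}
Therefore $q_\gamma(y)\leq c(1+M)^{1-\frac1{2d}}(1+|y|)^{-N}$. Taking the supremum shows that $M\leq c$, and the lemma follows.
\end{proof}

We recall the second order theory of convex functions; see \cite[Theorem 14.25]{Vi} and \cite[Chapter 6]{EG}. The distributional Hessian $D^2U$ is a positive semidefinite matrix measure. Let $H$ be the density of its absolutely continuous part. For almost every $x$ one has $H(x)\geq\mu I$ and, for any selection of subgradients,
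\begin{equation}\label{alex}
\nabla U(x+h)=\nabla U(x)+H(x)h+o(|h|).
\end{equation}
Our substitute for a Lipschitz constant is the Lebesgue measurable function
\[
\Lambda(x):=\sup_{h\neq0}\frac{|\nabla U(x+h)-\nabla U(x)|}{|h|}.
\]

\begin{lemma}\label{max}
One has $\int(\|H(x)\|+\Lambda(x)^{1/2})(1+|x|)^{-d-1}dx<\infty$.
\end{lemma}
\begin{proof}
It is enough to bound $\int_{B_R}(\|H\|+\Lambda^{1/2})$ by $cR^d$ for $R\geq1$. Testing $\Delta U$ against a cutoff function and using \textbf{B1} gives $|D^2U|(B_{3R})\leq c\Delta U(B_{3R})\leq cR^d$, which deals with $H$.

Let $G$ be a monotone map and $|y-x|\leq r$. If $w\in B(y,r)$ and $w-y$ makes an angle at most $\pi/3$ with $G(y)$, then $|G(w)|\geq|G(y)|/2$ by monotonicity. Hence $|G(y)|\leq cr^{-d}\int_{B(x,2r)}|G|$. Apply this to $\nabla U$ minus its mean over $B(x,2r)$. The Poincar\'e inequality for functions of bounded variation gives
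\[
\sup_{|h|\leq r}|\nabla U(x+h)-\nabla U(x)|\leq cr^{1-d}|D^2U|(B(x,2r)).
\]
For $x\in B_R$, increments with $|h|\geq R$ are controlled by \textbf{B1}. So $\Lambda\leq c+c\mathcal M$ on $B_R$, where $\mathcal M$ is the Hardy--Littlewood maximal function of $|D^2U|$ restricted to $B_{3R}$. By the weak $(1,1)$ inequality, $\{\mathcal M>\lambda\}$ has measure at most $cR^d/\lambda$. Therefore $\int_{B_R}\Lambda^{1/2}\leq cR^d$.
\end{proof}

\begin{prop}\label{crit}
Let $\gamma\leq\gamma_0$. Suppose that $\lambda_\gamma:=\int\log\|I-\gamma H\|\,d\pi^\gamma<0$ and that $\{\gamma\Lambda^2\leq\mu\}$ has positive Lebesgue measure. Then $\limsup_nn^{-1}\log|e_n|\leq\lambda_\gamma$ almost surely, for all initial points.
\end{prop}
\begin{proof}
Fix $\lambda\in(\lambda_\gamma,0)$ and let $G$ be the shift-invariant event $\{\limsup_nn^{-1}\log|e_n|\leq\lambda\}$.

\textit{Step i)} For $r\leq1$ put $K_r(x):=\sup_{0<|h|\leq r}|T(x+h)-T(x)|/|h|$. As $K_r\leq1+\gamma\Lambda$, the function $f_r:=\log\max(K_r,r)$ is $\pi^\gamma$-integrable by Lemmas \ref{dens} and \ref{max}. By \eqref{alex}, it decreases almost everywhere to $\log\|I-\gamma H\|$ as $r\downarrow0$. Fix $r$ with $\int f_r\,d\pi^\gamma<\lambda$, and define
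\[
S:=\sup_{n\geq0}\sum_{j<n}(f_r(x_j)-\lambda).
\]
If $|e_0|\leq re^{-S}$, induction gives $|e_n|\leq|e_0|\exp(\sum_{j<n}f_r(x_j))\leq re^{\lambda n}$ for all $n$, so $G$ occurs. When $x_0$ is uniform on the unit ball, $S$ is almost surely finite by Lemma \ref{erg}. Choose $\epsilon>0$ such that $P(re^{-S}\geq\epsilon)\geq1/2$ for this initial law.

\textit{Step ii)} We show that for each $R$, $P(G)$ is bounded away from zero over $|x_0|,|x_0'|\leq R$. Let $D$ be a bounded subset of $\{\gamma\Lambda^2\leq\mu\}$ of positive measure. If $x_j\in D$, then by \textbf{A2}
\[
|e_{j+1}|^2\leq(1-2\gamma\mu+\gamma^2\Lambda(x_j)^2)|e_j|^2\leq(1-\gamma\mu)|e_j|^2 .
\]
So there is $n=n(R,\gamma)$ such that $x_1,\dots,x_n\in D$ forces $|e_{n+1}|\leq\epsilon$. The probability of this event is bounded below. On it, the law of $x_{n+1}$ given $\F_n$ dominates a fixed multiple of the uniform law on the unit ball. Since $e_{n+1}$ is $\F_n$-measurable, Step i), applied from time $n+1$, proves the claim.

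\textit{Step iii)} By Lemma \ref{erg} and Fatou's lemma, $\liminf_n(|x_n|+|x_n'|)<\infty$ almost surely. By Step ii) and the Markov property, $\limsup_nP(G|\F_n)>0$ almost surely. L\'evy's zero-one law gives $P(G)=1$.
\end{proof}

\section{Crossing Bounds}
In this section \textbf{A1} and \textbf{A2} hold. From \eqref{jump} and $2\gamma L^2\leq\mu$ one obtains a constant $c_0$ such that
\begin{equation}\label{step}
|e_{n+1}|^2\leq(1-\gamma\mu)|e_n|^2+c_0\gamma^21_{A_n},\qquad A_n:=\{\dist(x_n,\Sigma)\leq|e_n|\}.
\end{equation}
We must therefore count visits to $\Sigma^\epsilon:=\{\dist(\cdot,\Sigma)\leq\epsilon\}$. Lemma \ref{occ} is a variant of the occupation estimates of \cite{MY,JS}. We need it at grid times, for arbitrarily small $\epsilon$, and uniformly in the initial point. Proposition \ref{block} then gives a contraction for a suitable function of the distance, in the spirit of \cite{Eb}.

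\begin{lemma}\label{occ}
For all $\gamma\leq\gamma_0$, $x_0\in\R^d$, $\epsilon>0$ and $n\gamma\leq1+\gamma_0$, one has
$\gamma\sum_{j=1}^nP(x_j\in\Sigma^\epsilon)\leq c\epsilon\sqrt{n\gamma}$.
\end{lemma}
\begin{proof}
We may assume that $\Sigma$ is a single hypersurface. For some $\delta>0$ its signed distance $\rho$ is $C^2$ on $\Sigma^{3\delta}$, with $|\nabla\rho|=1$ there \cite[Lemma 14.16]{GT}. Let $\chi\geq0$ be smooth, equal to $1$ on $\Sigma^\delta$ and supported in $\Sigma^{2\delta}$.

\textit{Step i)} We claim that for $t\leq2+2\gamma_0$,
\begin{equation}\label{cont}
E\int_0^t1_{\{X_s\in\Sigma^\epsilon\}}ds\leq c\epsilon\sqrt t .
\end{equation}
Only $\epsilon\leq\delta$ needs proof. Since $\gamma L\leq1/2$, one has $|b_s|\leq c(1+|X_s|+|W_s-W_{\kappa_\gamma(s)}|)$. Hence $E[|b_s|1_{\{X_s\in\Sigma^{2\delta}\}}]\leq c$, and It\^o's formula gives $E|\phi(X_t)-\phi(X_0)|\leq c\sqrt t$ for $\phi=\chi$ and $\phi=\chi\rho$. The same bound follows for $\Phi:=\chi\sqrt{\epsilon^2+\rho^2}$, which is the length of the vector $(\epsilon\chi,\chi\rho)$. Moreover $|\nabla\Phi|\leq c1_{\Sigma^{2\delta}}$ and $\Delta\Phi\geq(3\epsilon)^{-1}1_{\Sigma^\epsilon}-c$. It\^o's formula for $\Phi$ now yields \eqref{cont}.

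\textit{Step ii)} The lemma is trivial for $\epsilon>2\sqrt{\gamma_0}$. Let $\sqrt\gamma\leq\epsilon\leq2\sqrt{\gamma_0}$. If $x_j\in\Sigma^\epsilon$ and $s\in[j\gamma,(j+1)\gamma]$, then $X_s\in\Sigma^{c\epsilon}$ with conditional probability at least $1/2$. So this case follows from \eqref{cont} with $t=2n\gamma$.

\textit{Step iii)} Let $\epsilon<\sqrt\gamma$. By Jensen's inequality, $p_\gamma(y)$ is at most $c$ times the mean of $p_\gamma$ over $B(y,\sqrt\gamma)$. For $j\geq1$ the density of $x_j$ is a mixture of translates of $p_\gamma$, so it has the same property. Integrate this inequality over $\Sigma^\epsilon$, which meets any ball of radius $\sqrt\gamma$ in volume at most $c\epsilon\gamma^{(d-1)/2}$. One obtains $P(x_j\in\Sigma^\epsilon)\leq c\epsilon\gamma^{-1/2}P(x_j\in\Sigma^{2\sqrt\gamma})$, and Step ii) applies.
\end{proof}

\begin{prop}\label{block}
For all $\gamma\leq\gamma_0$, $x_0,x_0'\in\R^d$ and $n\geq1$, one has $E|e_n|^{1/2}\leq c|e_1|^{1/2}e^{-\gamma n/c}$.
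\end{prop}
\begin{proof}
Let $N:=\lceil1/\gamma\rceil$, $\vartheta:=e^{-\mu/2}$, $r:=|e_1|/\gamma$, $r':=|e_{N+1}|/\gamma$ and $Z:=\sum_{j=1}^N1_{A_j}$. The number $r$ is deterministic, and we may assume that $r>0$. By \eqref{step},
\begin{equation}\label{rr}
r'^2\leq\vartheta^2r^2+c_0Z,\qquad\max_{1\leq j\leq N+1}|e_j|^2\leq\gamma^2(r^2+c_0Z).
\end{equation}

\textit{Step i)} At the first $l$ indices $j\geq1$ for which $A_j$ occurs, $x_j$ lies in $\Sigma^\epsilon$ with $\epsilon=\gamma(r^2+c_0(l-1))^{1/2}$. By Lemma \ref{occ} and Markov's inequality,
\[
P(Z\geq l)\leq c_1l^{-1}(r^2+c_0(l-1))^{1/2}.
\]
In particular $P(Z\geq1)\leq c_1r$, and
\begin{equation}\label{Z}
EZ^{1/4}\leq c\sum_{l\geq1}l^{-3/4}\min\Big(1,\ r,\ \frac{r+\sqrt l}{l}\Big)\leq c\min(r^{1/2},r^{1/4}).
\end{equation}
Consequently there is a constant $R\geq1$ such that
\begin{equation}\label{large}
E\sqrt{r'}\leq c\sqrt r\ \text{ for all }r,\qquad E\sqrt{r'}\leq\vartheta^{1/4}\sqrt r\ \text{ for }r>R .
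\end{equation}

\textit{Step ii)} There is a constant $\eta>0$ such that $P(Z=0)\geq\eta$ whenever $r\leq R$. Indeed, $Z=0$ if $x_1,\dots,x_N$ avoid $\Sigma^{\gamma R}$. By Lemma \ref{occ} there is $t_1>0$ such that, from any starting point, the next $\lfloor t_1/\gamma\rfloor$ steps avoid this set with probability at least $1/2$. If $\gamma\leq t_1$, a bounded number of such stretches covers $N$ steps. If $\gamma>t_1$, then $N$ is bounded, and each step avoids the bounded set $\Sigma^{\gamma_0R}$ with probability bounded below.

\textit{Step iii)} Choose $q>0$ with $\eta\vartheta^{-q}\geq2$. Let $w(s):=\sqrt s/2$ for $s\leq1$ and $w(s):=1-s^{-q}/2$ for $s\geq1$. There is $c_2>0$ with $w(s)-w(\vartheta s)\geq c_2\sqrt s$ for $s\leq1/\vartheta$. Fix $r_1\in(0,\vartheta)$ with $c_1r_1\vartheta^{-1/2}\leq c_2/2$. Define a non-decreasing function by $\Psi(r):=w(r/r_1)$ for $r\leq R$ and $\Psi(r):=1$ for $r>R$. If $r\leq r_1/\vartheta$, then
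\[
E\Psi(r')\leq\Psi(\vartheta r)+c_1r\leq\Psi(r)-\tfrac12c_2\sqrt{r/r_1}.
\]
If $r_1/\vartheta<r\leq R$, then
\[
1-E\Psi(r')\geq\eta(1-\Psi(\vartheta r))\geq2(1-\Psi(r)),
\]
so that $\Psi(r)-E\Psi(r')\geq1-\Psi(R)>0$. Thus $E\Psi(r')\leq\Psi(r)-c^{-1}\sqrt r\,1_{\{r\leq R\}}$ for every $r$.

Let $V(r):=\sqrt r+K\Psi(r)$ for a large constant $K$. By \eqref{large}, $EV(r')\leq V(r)-c^{-1}\sqrt r$. Since $\sqrt r\leq V(r)\leq c\sqrt r$, it follows that $EV(r')\leq e^{-1/c}V(r)$. The Markov property at times $N,2N,\dots$ proves the proposition for $n=1,N+1,2N+1,\dots$. The remaining $n$ are covered by the second bound in \eqref{rr} together with \eqref{Z}.
\end{proof}

\section{Proofs of Theorems \ref{t1} and \ref{t2}}
\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{max}, $\Lambda$ is finite almost everywhere, so $\{\gamma\Lambda^2\leq\mu\}$ has positive measure for all small $\gamma$. Where $\|H\|\leq1/\gamma$ one has $\|I-\gamma H\|\leq1-\gamma\mu$. Elsewhere $\log\|I-\gamma H\|\leq\gamma\|H\|\leq-\gamma\mu+2\gamma\|H\|$. Hence, by Lemma \ref{dens},
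\[
\frac{\lambda_\gamma}\gamma\leq-\mu+c\int_{\{\|H\|>1/\gamma\}}\|H(x)\|(1+|x|)^{-d-1}dx .
\]
The integral tends to zero with $\gamma$, by Lemma \ref{max}. Proposition \ref{crit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Iterating \eqref{step} gives the deterministic bound $|e_n|\leq|e_0|+c\gamma^{1/2}$. Writing $|e_n|^p=|e_n|^{p-1/2}|e_n|^{1/2}$, the first claim follows from Proposition \ref{block}. The same proposition gives, for $t>0$,
\[
P(\tau_\gamma\geq t)\leq\sum_{n\geq t/\gamma}\gamma^{-1}E|e_n|^{1/2}\leq c\gamma^{-2}(1+|e_0|)e^{-t/c}.
\]
Integrating the minimum of this bound and $1$ proves the second claim.
\end{proof}

\section{Examples}
Theorem \ref{t2} applies to the one-dimensional example of \cite[Section 5]{JS}, and Theorem \ref{t1} to the higher-dimensional one. We now turn to the examples of Theorems \ref{t3} and \ref{t4}. In both, $\beta=1$ and $\sigma^2=2\gamma$.

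\subsection{Arbitrarily slow synchronisation in one dimension}
By Lemma \ref{dens} we can fix $\delta\in(0,1/2)$ such that $\pi^\gamma([-2\delta,2\delta])\leq1/10$ for all $U\in\mathcal U$ and $\gamma\leq1/2$. Let $\mathcal H$ be the set of continuous non-decreasing functions equal to $-10$ on $(-\infty,-\delta]$ and to $10$ on $[\delta,\infty)$. It is complete in the uniform metric, and $U'(x)=x+h(x)$ defines a potential in $\mathcal U$ for each $h\in\mathcal H$.

\begin{lemma}\label{ramp}
Fix $-\delta<y_1<\dots<y_J<\delta$, and put
\[
\mathcal R:=\bigcup_{i=1}^J[y_i,y_i+5\gamma/J],\qquad h_\gamma(x):=-10+\frac4\gamma\int_{-\infty}^x1_{\mathcal R}.
\]
For all small $\gamma$ one has $h_\gamma\in\mathcal H$, and for this potential and the initial law of Theorem \ref{t3}, $\tau_\gamma=\infty$ almost surely.
\end{lemma}
\begin{proof}
Take $\gamma$ so small that $\mathcal R\subset(-\delta,\delta)$ and that its $J$ intervals, and the gaps between them, are longer than $\gamma^2$. Then $h_\gamma\in\mathcal H$. Moreover $T'=-3-\gamma$ on $\mathcal R$ and $T'=1-\gamma$ elsewhere.

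\textit{Step i)} Let $x\sim\pi^\gamma$. By convexity, stationarity and Note \ref{gauss},
\[
\gamma E[U'(T(x))U'(x)]\leq E[U(x)-U(T(x))]\leq2\gamma\int U''d\pi^\gamma=2\gamma+8\pi^\gamma(\mathcal R).
\]
For small $\gamma$, the product $U'(T(x))U'(x)$ is at least $100$ if $|x|>2\delta$, and at least $-132$ otherwise. Its mean therefore exceeds $76$, so $\pi^\gamma(\mathcal R)\geq9\gamma$. It follows that
\[
\int\log|T'|\,d\pi^\gamma\geq9\gamma\log3-2\gamma\geq7\gamma .
\]

\textit{Step ii)} As $T$ is piecewise affine with non-zero slopes, $(x_n,x_n')$ has a density, so $e_n\neq0$ almost surely. For $0<|v|\leq\gamma^2$, the quotient $(T(x+v)-T(x))/v$ equals $T'(x)$ outside $2J$ intervals of length $|v|$. On each of these it is affine in $x$, and runs between $1-\gamma$ and $-3-\gamma$. Since the logarithm is locally square integrable, the variables
\[
D_n:=\big(\log|e_{n+1}|-\log|e_n|-\log|T'(x_n)|\big)1_{\{|e_n|\leq\gamma^2\}}
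\]
satisfy $E[|D_n|+D_n^2\,|\F_{n-1}]\leq cJ\gamma^2/\sigma\leq\gamma$ for small $\gamma$. The strong law for martingales gives $\liminf_nn^{-1}\sum_{j=1}^nD_j\geq-\gamma$. By Lemma \ref{erg} and Step i), almost surely on $\{\tau_\gamma<\infty\}$ one has $\liminf_nn^{-1}\log|e_n|\geq6\gamma$. But $e_n$ is bounded on that event, which therefore has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Part (i) is Lemma \ref{ramp} with $J=1$. For part (ii) and $j\geq2$, let $O_j$ be the set of $h\in\mathcal H$ such that $P(\tau_\gamma>F(\gamma))>1-1/j$ for some $\gamma<1/j$. For fixed $\gamma$, noise and initial points, each $e_n$ is continuous in $h$. By Fatou's lemma $P(\tau_\gamma>F(\gamma))$ is lower semicontinuous in $h$, so $O_j$ is open.

Given $h\in\mathcal H$ and $J$, choose $y_i$ with $h(y_i)=-10+20(i-\frac12)/J$. Then $\|h_\gamma-h\|_\infty\leq20/J$ for small $\gamma$, and $h_\gamma\in O_j$ by Lemma \ref{ramp}. So $O_j$ is dense. By Baire's theorem $\bigcap_jO_j$ is non-empty, and any of its elements has the required property.
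\end{proof}

\subsection{Bayesian median regression in high dimensions}
Let $U$ be given by \eqref{lad} and let $\Sigma_i:=\{\theta:\langle a_i,\theta\rangle=y_i\}$. Put $u_n:=e_n/\gamma$, and let $S_n$ be the set of $i$ for which $\Sigma_i$ meets the segment $[x_n,x_n+e_n]$. For $n\geq1$, almost surely,
\begin{equation}\label{kick}
u_{n+1}=(1-\gamma)u_n-2\sum_{i\in S_n}\sign(\langle a_i,u_n\rangle)\,a_i .
\end{equation}
We call the vectors $2\sign(\langle a_i,u_n\rangle)a_i$, $i\in S_n$, \emph{kicks}.

The idea of the proof is as follows. Between kicks, $u_n$ has almost no time to decay, so it can only approach zero if a long run of kicks cancels it. Sparse integer combinations of the $a_i$ are well separated, so essentially one run of kicks can do this. That run is very unlikely, because no single hyperplane is likely to supply the next kick.

Set $Q:=k^{\alpha/100}$ and $\ell:=\lfloor\alpha d/4000\rfloor$. The hypotheses of Theorem \ref{t4} give
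\[
d\leq Q,\qquad k\geq Q^{200},\qquad k\gamma\leq Q^{-100},\qquad\log k=(100/\alpha)\log Q .
\]
In this subsection $c$ is an absolute constant. All inequalities are asserted for $d\geq d_\alpha$, so that $Q$ and $\ell$ are as large as we need.

\begin{lemma}\label{data}
Let $f(v):=E[a_1\sign(\langle a_1,v\rangle-\varepsilon_1)]$. With probability at least $1-1/k$ the data have the following properties.
\begin{enumerate}[label=(D\arabic*)]
\item $|\nabla U(\theta)-\theta-kf(\theta-\theta_*)|\leq Q\sqrt k$ for all $\theta$.
\item Every ball of radius $r$ meets at most $2kr+Q^2$ of the $\Sigma_i$.
\item If $|\theta-\theta_*|\leq1$, $|w|=1$ and $k^{-3/4}\leq r\leq1$, then at least $kr/100$ indices satisfy both $\dist(\theta,\Sigma_i)\leq r$ and $|\langle a_i,w\rangle|\geq1/(2\sqrt d)$.
\item Each $a_i$ is at distance at least $1/Q$ from the span of any $4\ell$ of the others.
\end{enumerate}
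\end{lemma}
\begin{proof}
Let $w$ range over a $1/2$-net of the sphere of size at most $5^d$, and $\theta$ over $\R^d$. The functions $(a,y)\mapsto\langle a,w\rangle\sign(\langle a,\theta\rangle-y)$ are bounded by $1$ and have at most $k^{cd}$ distinct restrictions to any $2k$ points. By symmetrisation and Hoeffding's inequality, the left side of (D1) is uniformly at most $c\sqrt{kd\log k}\leq Q\sqrt k$, except with probability $1/(3k)$.

The sets $\{(a,y):|\langle a,\theta\rangle-y|\leq r,\ |\langle a,w\rangle|\geq t\}$ form a class of VC dimension at most $cd$. We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. They imply that, except with probability $1/(3k)$, the number of data points in each such set $A$ differs from $kP(A)$ by at most $kP(A)/2+cd\log k$. Here $cd\log k\leq Q^2$. Taking $t=0$, one has $P(A)\leq r$, which gives (D2). In the situation of (D3), the Paley--Zygmund inequality gives $P(A)\geq\frac3{16}e^{-2}r\geq r/40$, while $kr\geq Q^{50}$. This gives (D3).

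Finally, a uniform unit vector lies within $1/Q$ of a given subspace of dimension at most $d/2$ with probability at most $c^dQ^{-d/2}$. Since $k^{4\ell}\leq Q^{d/10}$, (D4) fails with probability at most $k^{4\ell+1}c^dQ^{-d/2}\leq1/(3k)$.
\end{proof}

From now on we fix data satisfying (D1)--(D4). Let $\mathcal B$ be the closed ball of radius $Q^3/\sqrt k$ about $\theta_*$, and set
\[
\zeta:=\inf\{n\geq1:\ x_n\notin\mathcal B\ \text{ or }\ |z_n|>(k\gamma)^{-1/2}\}.
\]

\begin{lemma}\label{conf}
One has $|\nabla U|\leq Q^4\sqrt k$ on $\mathcal B$. If $|x_0-\theta_*|\leq Q^2/\sqrt k$ and $t\geq1$, then $P(\zeta\leq t/\gamma)\leq3te^{-Q^3}$.
\end{lemma}
\begin{proof}
We have $f(0)=0$, and $\nabla f(v)=E[a_1a_1^Te^{-|\langle a_1,v\rangle|}]$ lies between $I/(3d)$ and $I/d$ for $|v|\leq1$. With (D1) this gives the first claim. For $\theta=\theta_*+v\in\mathcal B$ and $\eta:=\gamma k/(3d)$, it also gives $|T(\theta)-\theta_*|\leq(1-\eta)|v|+2\gamma Q\sqrt k$. By convexity of the square,
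\[
|T(\theta)-\theta_*|^2\leq(1-\eta)|v|^2+36\eta Q^4/k .
\]
Let $V(\theta):=\exp(\lambda|\theta-\theta_*|^2)$ with $\lambda:=k/(24d)$, so that $2\lambda\sigma^2=\eta/2$. Then
\[
EV(T(\theta)+\sigma z_1)=(1-\eta/2)^{-d/2}\exp\Big(\frac{\lambda|T(\theta)-\theta_*|^2}{1-\eta/2}\Big)\leq V(\theta)e^{\eta(Q^4-\lambda|v|^2/2)}\leq V(\theta)+\gamma e^{3Q^4}.
\]
For the last step, distinguish whether or not $\lambda|v|^2\geq2Q^4$. Now $V(x_0)\leq e^{Q^4}$, and $V\geq e^{Q^5/24}$ outside $\mathcal B$. By optional stopping, the chain leaves $\mathcal B$ within $t/\gamma$ steps with probability at most $2te^{-Q^3}$. Lastly, $P(|z_n|>(k\gamma)^{-1/2})\leq2^{d/2}e^{-1/(4k\gamma)}\leq\gamma e^{-Q^3}$, because $1/(k\gamma)\geq Q^{100}$.
\end{proof}

We now replace $\nabla U$ by $1_{\mathcal B}\nabla U$ in the recursion for $x_n$, and keep the recursion $e_{n+1}=T(x_n+e_n)-T(x_n)$ with the original $T$. Nothing changes up to time $\zeta$, \eqref{kick} remains valid, and the drift of $x_n$ is bounded by $Q^4\sqrt k$ everywhere. Set $N:=\lceil k^{-1-\alpha}/\gamma\rceil$ and $t_0:=N\gamma$, so that $t_0\geq k^{-3/2}$ and $kt_0\leq2Q^{-100}$.

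\begin{lemma}\label{slab}
Fix $i$, let $\xi_n:=\langle a_i,x_n\rangle-y_i$ and let $I$ be an interval. For every $x_0$,
\[
\gamma\sum_{n=1}^NP(\xi_n\in I)\leq c|I|\sqrt{t_0}.
\]
If $|\xi_0|\leq\sqrt{t_0}$ and $I\subset[-\sqrt{t_0},\sqrt{t_0}]$, the left side is also at least $c^{-1}|I|\sqrt{t_0}$.
\end{lemma}
\begin{proof}
Let $\bar\xi_n:=E[\xi_n|\F_{n-1}]$, and let $z$ and $p_\gamma$ be one-dimensional, as in Note \ref{gauss}. The density of $\xi_n$ at $y$ is $Ep_\gamma(y-\bar\xi_n)$. For convex $1$-Lipschitz $g$, put $Dg(v):=Eg(v+\sigma z)-g(v)$. The total drift in $N$ steps is at most $Q^4\sqrt k\,t_0\leq\sqrt{t_0}/Q$. Telescoping $Eg(\xi_N)-g(\xi_0)$ therefore gives
\[
\Big|\sum_{n=1}^NE\,Dg(\bar\xi_n)-\big[Eg(\xi_0+\sqrt{2t_0}\,z)-g(\xi_0)\big]\Big|\leq2\sqrt{t_0}/Q .
\]
For $g(v)=(\sigma^2+(v-y)^2)^{1/2}$, the bracket is at most $\sqrt{2t_0}$, and Note \ref{gauss} gives
\[
Dg(v)\geq c^{-1}\sigma(1+|v-y|/\sigma)^{-3}\geq c^{-1}\gamma p_\gamma(y-v).
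\]
For $g(v)=|v-y|$ with $|y-\xi_0|\leq2\sqrt{t_0}$, the bracket is at least $c^{-1}\sqrt{t_0}$, and Note \ref{gauss} gives $Dg(v)\leq4\gamma p_\gamma(y-v)$. Integrating over $y\in I$ proves the two bounds.
\end{proof}

By (D2), $|S_n|\leq k\gamma|u_n|+Q^2$. Also $|u_{n+1}-(1-\gamma)u_n|\leq2|S_n|$. Hence, for all $n\geq0$,
\begin{equation}\label{size}
|u_n|\leq Q^5\ \Longrightarrow\ |S_n|\leq2Q^2,\qquad\qquad|u_n|\geq Q^5\ \Longrightarrow\ |u_{n+1}|\geq|u_n|/2 .
\end{equation}

\begin{lemma}\label{epoch}
Suppose that $x_0\in\mathcal B$ and $|u_1|\leq Q^5$, and let $\nu:=\inf\{n\geq1:S_n\neq\emptyset\}$. Then
\begin{enumerate}[label=(\alph*)]
\item $P(\nu<\zeta,\ i\in S_\nu)\leq Q^{-40}$ for every $i$;
\item $P(\nu<\zeta,\ |S_\nu|\geq r)\leq Q^{-2r}$ for $2\leq r\leq\ell$;
\item $P(|u_n-u_1|>Q^{-3}\text{ for some }1\leq n\leq\nu\wedge\zeta)\leq e^{-Q^3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
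We may assume that $u_1\neq0$. For $1\leq n\leq\nu$ one has $u_n=\bar u_n:=(1-\gamma)^{n-1}u_1$.

\textit{Step i)} Let $Z_i$ be the number of $n\in\{1,\dots,N\}$ for which $\Sigma_i$ meets $[x_n,x_n+\gamma\bar u_n]$. This means that $\langle a_i,x_n\rangle-y_i$ lies between $0$ and $-\gamma\langle a_i,\bar u_n\rangle$. These intervals decrease with $n$, and their lengths lie between $\frac12\gamma|\langle a_i,u_1\rangle|$ and $\gamma|\langle a_i,u_1\rangle|\leq\sqrt{t_0}$.

Let $I_0$ consist of $\lceil k\sqrt{t_0}/100\rceil$ indices given by (D3) with $\theta=x_0$, $w=u_1/|u_1|$ and $r=\sqrt{t_0}$. Put $Z:=\sum_{i\in I_0}Z_i$ and $A:=\sqrt{t_0}\sum_{i\in I_0}|\langle a_i,u_1\rangle|$. Then
\[
kt_0|u_1|/(200\sqrt d)\leq A\leq1 .
\]
Lemma \ref{slab} gives $EZ\geq A/c$. By (D2), a single step contributes at most $2Q^2$ to $Z$. The strong Markov property at the first contributing step, with the upper bound of Lemma \ref{slab}, gives $EZ\leq(2Q^2+cA)P(Z\geq1)$. Therefore
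\begin{equation}\label{window}
P(\nu\leq N)\geq P(Z\geq1)\geq Q^{-3}kt_0|u_1| .
\end{equation}
Since $k\sqrt{t_0}\geq Q^{50}$, it follows that for every $i$,
\begin{equation}\label{ratio}
P(\nu\leq N,\ i\in S_\nu)\leq EZ_i\leq c\sqrt{t_0}\,|u_1|\leq Q^{-40}P(\nu\leq N).
\end{equation}

\textit{Step ii)} On $\{\nu\wedge\zeta>lN\}$, both estimates apply to the next $N$ steps conditionally on $\F_{lN}$, with $\bar u_{lN+1}$ in place of $u_1$. Summing \eqref{ratio} over $l$ proves (a). From \eqref{window},
\[
P(\nu\wedge\zeta>lN)\leq\exp\Big(-Q^{-3}k\sum_{j<l}t_0|\bar u_{jN+1}|\Big)\leq\exp\big(-Q^{-3}k|u_1-\bar u_{lN+1}|\big).
\]
Let $n$ be the first index with $|\bar u_n-u_1|>Q^{-3}$; if there is none, (c) is trivial. For the largest $l$ with $lN<n$, one has $|u_1-\bar u_{lN+1}|\geq Q^{-3}-t_0Q^5\geq Q^{-4}$. This proves (c).

\textit{Step iii)} Condition on $\F_{n-1}$, on the event $\{\nu\geq n\}$. If $|z_n|\leq(k\gamma)^{-1/2}$, then $S_n$ contains only indices whose hyperplanes pass within $2/\sqrt k$ of $E[x_n|\F_{n-1}]$. By (D2) there are at most $5\sqrt k$ of these. By (D4), given $\langle a_i,x_n\rangle$ for fewer than $\ell$ indices $i$, any further $\langle a_j,x_n\rangle$ is Gaussian with standard deviation at least $\sigma/Q$. So $j\in S_n$ has conditional probability at most $Q^6\sqrt\gamma$. Summing over ordered $r$-tuples of distinct indices, and using \eqref{size},
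\begin{align*}
P\big(|S_n|\geq r,\ |z_n|\leq(k\gamma)^{-1/2}\,\big|\F_{n-1}\big)&\leq E\big[|S_n|\,\big|\F_{n-1}\big]\,(5Q^6\sqrt{k\gamma})^{r-1}\\
&\leq Q^{-2r}P(S_n\neq\emptyset\,|\F_{n-1}).
\end{align*}
Summing over $n$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
For any data, $H=I$ and $\Lambda\leq1+2k/\dist(\cdot,\bigcup_i\Sigma_i)$. So Proposition \ref{crit} applies to \eqref{ula} for every $\gamma\leq1/2$, which proves the first statement. For the second we use the modified chain.

\textit{Step i)} Let $\nu_0:=0$, and for $j\geq1$ define
\[
n_j:=\inf\{n>\nu_{j-1}:|u_n|\leq Q^5\},\qquad\nu_j:=\inf\{n\geq n_j:S_n\neq\emptyset\}.
\]
We call $[n_j,\nu_j]$ the $j$th \emph{epoch}. As $u_n$ is $\F_{n-1}$-measurable, $n_j-1$ is a stopping time. On $\{n_j\leq\zeta,\ n_j<\infty\}$, Lemma \ref{epoch} applies to this epoch conditionally on $\F_{n_j-1}$. Each completed epoch ends with $x_n$ within $\gamma Q^5$ of some $\Sigma_i$. By Lemma \ref{slab}, for $t\geq1$,
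\begin{equation}\label{count}
\sum_{j\geq1}P(n_j\leq t/\gamma)\leq1+ckQ^5\sqrt{t_0}\,\lceil t/t_0\rceil\leq k^2t .
\end{equation}
Call epoch $j$ \emph{slow} if $n_j\leq\zeta$ and the event in Lemma \ref{epoch}(c) occurs in it. Call it \emph{erasing} if $\nu_{j+\ell-1}<\zeta$ and
\begin{equation}\label{erase}
\Big|u_{n_j}-2\sum_{i=1}^km_ia_i\Big|\leq3Q^{-2},
\end{equation}
where $m_i$ is the signed number of kicks from $\Sigma_i$ in epochs $j,\dots,j+\ell-1$.

\textit{Step ii)} We show that, given $\F_{n_j-1}$, epoch $j$ is erasing with probability at most $Q^{-\ell/5}$. By (D4), a non-trivial integer combination of at most $4\ell$ of the $a_i$ has length at least $1/Q$. Hence at most one vector in $\mathbb Z^k$ with at most $2\ell$ non-zero entries satisfies \eqref{erase}. Let $I_*$ be its support, or the empty set if there is no such vector. This set is $\F_{n_j-1}$-measurable.

For $j\leq l<j+\ell$, let $I_l:=I_*\cup S_{\nu_j}\cup\dots\cup S_{\nu_{l-1}}$. By \eqref{size}, $|I_l|\leq Q^3$. Call epoch $l$ \emph{fresh} if $S_{\nu_l}$ is a single index outside $I_l$. Put $w_l:=0$ if $\nu_l\geq\zeta$ or epoch $l$ is fresh, and $w_l:=\min(|S_{\nu_l}|,\ell)$ otherwise. By Lemma \ref{epoch}(a) and (b), $P(w_l\geq r\,|\F_{n_l-1})\leq Q^{-r}$ for all $r\geq1$. Thus $E[Q^{w_l/2}|\F_{n_l-1}]\leq2$, and
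\[
P\Big(\sum_{l=j}^{j+\ell-1}w_l\geq\ell/2\ \Big|\ \F_{n_j-1}\Big)\leq2^\ell Q^{-\ell/4}\leq Q^{-\ell/5}.
\]
Suppose that epoch $j$ is erasing and that $\sum_lw_l<\ell/2$. Then more than $\ell/2$ of the $\ell$ epochs are fresh, and the others contain fewer than $\ell/2$ kicks in total. So $(m_i)$ has at most $2\ell$ non-zero entries, and its support is $I_*$. The indices of the fresh epochs are distinct and lie outside $I_*$. Each of them therefore has $m_i=0$, and must occur again in an epoch which is not fresh. This requires more than $\ell/2$ kicks in such epochs, a contradiction.

\textit{Step iii)} Suppose that $\zeta>t/\gamma$, that no epoch with $n_j\leq t/\gamma$ is slow, and that $|u_n|\leq Q^{-2}$ for some $n\leq t/\gamma$. We show that an earlier epoch is erasing. Since $|u_0|\geq1/(k\gamma)>Q^5$, the step $n$ belongs to some epoch $j$, and $|u_{n_j}|\leq2Q^{-2}$.

If $l\leq j$ and $|u_{n_l}|<Q^5/2$, then $|u_{n_l-1}|<Q^5$ by \eqref{size}. This forces $l\geq2$ and $n_l=\nu_{l-1}+1$. By \eqref{kick}, $u_{n_l}$ then equals $u_{n_{l-1}}$ minus the kicks of epoch $l-1$, up to an error of at most $Q^{-3}+\gamma Q^5\leq2Q^{-3}$. In particular $|u_{n_{l-1}}|\leq|u_{n_l}|+5Q^2$. As $\ell\leq Q/2$, we may repeat this $\ell$ times starting from $l=j$, with total error at most $Q^{-2}$. Hence $j>\ell$, and epoch $j-\ell$ is erasing.

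\textit{Step iv)} Combine Steps ii) and iii) with Lemma \ref{conf}, Lemma \ref{epoch}(c) and \eqref{count}. For the original chain this gives
\[
P\big(|u_n|\leq Q^{-2}\text{ for some }n\leq t/\gamma\big)\leq3te^{-Q^3}+k^2t\big(e^{-Q^3}+Q^{-\ell/5}\big).
\]
Take $t=Q^{\ell/20}$. For $d\geq d_\alpha$ one has $k^2\leq t$ and $e^{-Q^3}\leq Q^{-\ell/5}=t^{-4}$, so the right side is at most $5t^{-2}\leq1/t$. Since $t=k^{\alpha\ell/2000}\geq k^{c_\alpha d}$ and $Q^{-2}=k^{-\alpha/50}$, the theorem follows.
\end{proof}

\begin{rem}
The unboundedness of the hyperplanes plays no part in the lower bound. One has $|e_n|\leq\max(|e_0|,2k)$, so before time $\zeta$ both runs remain in a fixed ball. For large $C$, the potential $\max(U(\theta),|\theta|^2-C)$ agrees with $U$ on that ball. It satisfies \textbf{A1} and \textbf{A2} with $\mu=1$ and $L=2$, since its gradient jumps only on finitely many spheres and bounded pieces of hyperplanes. Hence the constant in Theorem \ref{t2} can be as large as $e^{cd\log d}$.
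\end{rem}

\end{document}
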